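# All Row Facets of the Fluence Weight and Aperture Model with Dose Slack, and the Convex Hull of Its Uncapacitated Single-Row, Single-Voxel Case

Claude

*Autonomous unpublished manuscript*

In this paper, we study the convex hull of the mixed-integer model of Akartunalı, Mak-Hau and Tran for choosing fluence weights and collimator apertures in radiotherapy. For one collimator row with $n$ columns, $|K|$ control points and one voxel, those authors found the dimension of the hull and $O(n^2|K|)$ of its facets. We improve this result in three ways, for $n\ge2$. i. For any number of rows and voxels, with all machinery constraints present, we determine the dimension and every facet that involves a single row, assuming that the prescription leaves some slack. ii. For one row and one target voxel, with no limits between control points, we classify all facets created by the target's dose requirements, assuming that each bixel alone can feasibly exceed the desired dose. If there is only one voxel and each bixel can reach its upper dose bound, we obtain all $n^{(1+o(1))n|K|}$ facets of the hull, and an extended formulation with $O(n^2|K|)$ variables and constraints. iii. We show that linear optimization over this last polytope becomes NP-hard if the condition on the upper bound is dropped, or if many rows are allowed.

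*Key words:* OR in medicine; Integer programming; Radiotherapy treatment planning; Facets; Convex hull; Hyperplane arrangements.

---

## 1. Introduction

In external radiotherapy, a beam is directed at the patient from a sequence of *control points*. At each of them, a multi-leaf collimator (MLC) shapes the beam. Every row of the MLC has a left and a right leaf, and the *bixels* between the two leaves are open. All open bixels of a control point receive the same *fluence weight*. The body is divided into *voxels*, and the doses they receive must respect prescribed bounds.

The machine restricts these choices. Opposite leaves of adjacent rows may be forbidden to overlap. In volumetric-modulated arc therapy (VMAT), leaves and weights can also change only gradually between control points. Since the dose is a sum of products of weights and aperture indicators, treatment planning leads to a mixed-integer program. Its convex hull is the subject of this paper.

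### 1.1 Recent developments in polyhedral treatment planning

Akartunalı, Mak-Hau and Tran [2] gave one model for VMAT, Tomotherapy and CyberKnife. They write $P_{m\times n\times|K|\times|V|}$ for its convex hull with $m$ rows, $n$ columns, $|K|$ control points and $|V|$ voxels. Their main theoretical result [2, Propositions 3.1–3.3] gives, for $|K|\ge4$, the dimension of $P_{1\times n\times|K|\times1}$, its trivial facets, and two non-trivial families of facets. They also give facets of $P_{1\times n\times1\times1}$ that involve one or two columns. Later work on related models has been mainly algorithmic [6, 9, 13]. We know of no further facet results for these polytopes.

Several general tools are relevant. Hulls of unions of polytopes are treated by disjunctive programming [3] and the Cayley embedding [8, 14], and they can have very many facets [4]. A general procedure for convexifying products with a simplex variable is given in [5]. The representation of a row aperture as an arc is familiar from leaf sequencing [1]. The height functions that appear below describe the vertices of the Linial arrangement [7, 12].

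With a separate weight variable for each aperture, the single-row, single-voxel model becomes a single-node fixed-charge flow set with multiple-choice constraints. Hull results for flow sets with constant capacities are given in [11, 15]. The model of [2] has no such variables, so these results do not identify its facets.

### 1.2 Contributions of our paper

1. Under the slack assumptions (A1)–(A3) of Section 3, we find the dimension of the full polytope $P_{m\times n\times|K|\times|V|}$ and all its facets in the variables of one row (Theorem 3.1). There are $n^{(1+o(1))n}$ for each row at each control point. The interleaf, leaf travel and weight change constraints are all included.

2. We then take one row, one target voxel and $|K|\ge2$, with no limits between control points. If each bixel alone can feasibly exceed the desired dose, the facets created by the target's requirements are in bijection with certain vertices of an explicit hyperplane arrangement (Theorem 3.2). Exactly one of these facets is given in [2]. In the *uncapacitated* case, where each bixel can reach the upper dose bound, this yields every facet of $P_{1\times n\times|K|\times1}$. Proposition 3.4 does the same for $P_{1\times n\times1\times1}$ under the hypotheses of [2].

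3. In the uncapacitated single-row, single-voxel case, separation is polynomial. Without the first or the second of these restrictions, linear optimization is NP-hard (Section 4).

### 1.3 Organization of the Paper

Section 2 states the model and the valid inequalities. Section 3 lists our assumptions and contains the polyhedral analysis. Section 4 deals with separation and complexity, and Section 5 concludes. Two proofs are given in the appendix.

## 2. A Mixed Integer Programming Formulation

In this section, we restate the model of [2] in a notation suited to our proofs.

### 2.1 Notation and Problem Description

Let:

- $I=\{1,\dots,m\}$ be the rows, $J=\{1,\dots,n\}$ the columns, where $n\ge2$, and $K=\{1,\dots,|K|\}$ the control points;
- $V$ be the voxels and $V_t\ne\emptyset$ the target voxels;
- $U_v$ be the upper dose bound of $v\in V$, $L_v$ the lower bound of $v\in V_t$, and $\bar d$ the desired dose, with $0<L_v<\bar d<U_v$ for $v\in V_t$;
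- $\bar M>0$ be the largest weight, $\Delta>0$ the largest weight change, and the integer $\delta\ge1$ the largest leaf movement;
- $\mathcal L=\{(p,q):0\le p\le q\le n\}$ be the *apertures* of a row, where $(p,q)$ opens the bixels $p+1,\dots,q$ and corresponds to $(\ell,r)=(p,q+1)$ in [2];
- $\chi_a\in\mathbb R^{n+1}$ be the incidence vector of the bixels opened by $a$, followed by a $1$; and
- $D^k_{iv}=(D^k_{i1v},\dots,D^k_{inv},0)\ge0$ be the dose coefficients of row $i$ at control point $k$, which we call row $(k,i)$.

An aperture $(p,q)$ is *closed* if $p=q$ and *open* otherwise. It *contains* the nodes $p,\dots,q$. We also view it as an edge $pq$ on the node set $\{0,\dots,n\}$, so closed apertures are loops.

For $c=(\alpha,\beta)\in\mathbb R^n\times\mathbb R$, put $\pi_0=0$ and $\pi_p=\alpha_1+\dots+\alpha_p$. For $a=(p,q)$ we write
$$c(a)=c\cdot\chi_a=\pi_q-\pi_p+\beta .$$
Finally, $s^+=\max\{s,0\}$.

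### 2.2 The Formulation

The binary variable $y^k_{ia}$ selects aperture $a$ in row $(k,i)$, and we denote the selected aperture by $(p^k_i,q^k_i)$. The variable $z^k$ is the weight, and $\bar z^k_{ij}$ is the fluence of a bixel. We put $\zeta^k_i=(\bar z^k_{i1},\dots,\bar z^k_{in},z^k)$. The dose is $d_v=\sum_{k,i}D^k_{iv}\cdot\zeta^k_i$. The binary variable $x_v$ may equal $1$ only if target voxel $v$ receives at least $\bar d$.

**Formulation 2.1** For all indices for which the terms are defined,

$$\sum_{a\in\mathcal L}y^k_{ia}=1, \tag{1}$$
$$\zeta^k_i=z^k\sum_{a\in\mathcal L}y^k_{ia}\chi_a, \tag{2}$$
$$p^k_i\le q^k_{i+1},\qquad p^k_{i+1}\le q^k_i, \tag{3}$$
$$|p^{k+1}_i-p^k_i|\le\delta,\qquad |q^{k+1}_i-q^k_i|\le\delta, \tag{4}$$
$$0\le z^k\le\bar M,\qquad |z^{k+1}-z^k|\le\Delta, \tag{5}$$
$$d_v\le U_v\ \ (v\in V),\qquad d_v\ge L_v+(\bar d-L_v)x_v\ \ (v\in V_t). \tag{6}$$

In [2], conditions (2)–(4) are expressed by linear constraints. We let $P$ be the convex hull of the solutions $(x,y,z,\bar z)$.

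A *plan* is a choice of apertures and weights that is feasible with $x=0$. It is *strict* if all bounds $L_v\le d_v$ and $d_v\le U_v$ hold strictly. A *shape* is a choice of $m$ apertures satisfying (3), viewed as a vector of $2m$ leaf positions. Apertures that contain a common node always form a shape.

### 2.3 Improving the Formulation: Valid Inequalities

Let $u^k_{ia}$ be the largest value of $z^k$ in a plan with $y^k_{ia}=1$, or $0$ if there is no such plan. For every $c\in\mathbb R^{n+1}$, the *row inequality*
$$c\cdot\zeta^k_i+\sum_{a\in\mathcal L}u^k_{ia}\,(-c(a))^+\,y^k_{ia}\ge0 \tag{7}$$
is valid by (2). The next family links the rows through the dose. Its validity follows from the classical subadditivity argument (see [10]).

**Proposition 2.1** *Let $v\in V_t$, $\sigma\ge\tau\ge0$, and $c^k_i\in\mathbb R^{n+1}$ for all $k,i$. Put*
$$\Phi(f)=(\sigma-\tau)\min\{f,L_v\}+\tau\min\{f,\bar d\},\qquad H^k_{ia}=\max_{0\le z\le u^k_{ia}}\big\{\Phi(D^k_{iv}(a)z)-c^k_i(a)z\big\}.$$
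*Then the following dose inequality is valid for $P$:*
$$\sum_{k,i}\Big(c^k_i\cdot\zeta^k_i+\sum_aH^k_{ia}y^k_{ia}\Big)\ge\sigma L_v+\tau(\bar d-L_v)x_v. \tag{8}$$

*Proof.* In a feasible solution, the term of row $(k,i)$ is at least $\Phi(D^k_{iv}\cdot\zeta^k_i)$. The function $\Phi$ is concave with $\Phi(0)=0$, so it is subadditive on $[0,\infty)$. The left-hand side is therefore at least $\Phi(d_v)$. By (6), this is at least the right-hand side. □

The following vectors will give the facets among the row inequalities.

**Definition 2.1** *The set $\mathcal C$ consists of:*

*(a) the cut vectors $(\alpha,0)$ with $\alpha_j=\mathbf 1_S(j)-\mathbf 1_S(j-1)$, where $\emptyset\ne S\subsetneq\{0,\dots,n\}$; and*

*(b) the height vectors $\pm(\alpha,-1)$ for which the edges $pq$ with $p<q$ and $\pi_q-\pi_p=1$ form a connected graph on $\{0,\dots,n\}$.*

Let $e_j$ be a unit vector. The cut vector $(e_j,0)$ gives $\bar z_j\ge0$. The height vectors $\pm(e_j,-1)$ give $\bar z_j\le z$ and the inequality of [2, Proposition 3.3(b)]. Inequalities (21) and (22) of [2] correspond to cut vectors.

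**Lemma 2.1** *Let the rank of a set of apertures be the rank of its vectors $\chi_a$.*

*(a) A set of rank $n+1$ is a connected graph on $\{0,\dots,n\}$. Conversely, a connected graph on these nodes with a loop has rank $n+1$.*

*(b) For $c\ne0$, the set $\{a:c(a)=0\}$ has rank $n$ if and only if $c$ is a positive multiple of a member of $\mathcal C$. In that case every node lies in an aperture with $c(a)=0$.*

*Proof.* Consider the solutions $c'=(\alpha',\beta')$ of $c'(a)=0$ on a graph with $\nu$ components. A vector with $\beta'=0$ is a solution exactly when $\pi'$ is constant on each component. Since $\pi'_0=0$, these solutions form a space of dimension $\nu-1$. A loop forces $\beta'=0$. This proves (a).

For (b), take the graph $\{a:c(a)=0\}$. It has rank $n$ exactly when the solution space has dimension $1$. If $\beta=0$, the graph has all loops, its components are the level sets of $\pi$, and the dimension is $\nu-1$. So the condition is that $\pi$ takes exactly two values. If $\beta\ne0$, every solution is a multiple of $c$ plus a solution with $\beta'=0$, and the dimension is $\nu$. So the condition is connectivity. In both cases every node meets an edge or a loop. □

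## 3. Assumptions and Polyhedral Analysis

We say that a plan *rests at* $k$ if $z^{k'}=0$ whenever $|k'-k|<n/\delta$. For $\delta\ge n$ this just means $z^k=0$. Our assumptions for the full model are as follows.

- **(A1)** For all $k\in K$ and $v\in V_t$, some strict plan rests at $k$ and has $d_v\ge\bar d$.
- **(A2)** For all $h\ne k$, some strict plan rests at both $h$ and $k$.
- **(A3)** If $\delta<n$, then for each ordered pair $h\ne k$ the plan in (A2) can be chosen so that
$$d_v+\sum_{k'\in K}(\bar M-\Delta|k'-k|)^+\sum_{i,j}D^{k'}_{ijv}<U_v\qquad\text{for all }v\in V.$$

One plan with enough margin implies all three. Let $\rho=\lceil n/\delta\rceil+\lceil\bar M/\Delta\rceil$ and $\eta_v=4\rho\bar M\max_k\sum_{i,j}D^k_{ijv}$. Suppose a plan has $d_v<U_v-\eta_v$ on $V$ and $d_v\ge\bar d+\eta_v$ on $V_t$. Cap each $z^{k'}$ at $\Delta(\operatorname{dist}(k',\{h,k\})-\lceil n/\delta\rceil)^+$. This preserves (5) and changes fewer than $4\rho$ weights, so it gives the required plans.

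We next compare these assumptions with those of [2, Section 3.1]. The points constructed there are not subject to leaf travel or weight change limits, so that setting is $m=|V|=1$, $\delta\ge n$ and $\Delta\ge\bar M$. Its hypotheses, $|K|\ge4$ and $\bar M\sum_jD^k_j\ge L$ for all $k$, imply (A2), and (A3) is void. Assumption (A1) says that $\bar d$ can be reached without any given control point. The facet proofs in [2] use this tacitly, as they let a single control point deliver $U$. Some such condition is needed: if $\bar d$ cannot be reached without a certain bixel, then the face on which that bixel has zero fluence lies in $x=0$.

In that setting, (A1) gives $u^k_a=\min\{\bar M,U/D^k(a)\}$, which is the coefficient used in [2]. (Division by zero gives $+\infty$.) Indeed, give aperture $a$ this weight, and if the dose is below $L$, add a scaled-down plan that rests at $k$.

### 3.1 A Study of the $P_{m\times n\times|K|\times|V|}$ Polytope

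We begin with three lemmas. The first is a standard property of Cayley embeddings [3, 8, 14].

**Lemma 3.1** *Let $Q_a\subset\mathbb R^N$, $a\in\mathcal A$, be at least two nonempty polytopes whose direction spaces together span $\mathbb R^N$. Let $Q$ be the convex hull of the points $(y,\xi)$ with $y=e_a$ and $\xi\in Q_a$. Every facet of $Q$ is given by some $y_a\ge0$, or by*
$$c\cdot\xi\ge\sum_ay_a\min_{\xi'\in Q_a}c\cdot\xi'\qquad(c\ne0).$$
*The former is a facet if and only if the directions of the other polytopes span $\mathbb R^N$. The latter is a facet if and only if the directions of the minimizing faces of the $Q_a$ span a space of dimension $N-1$.*

*Proof.* Using $\sum_ay_a=1$, write a valid inequality as $c\cdot\xi+\sum_ag_ay_a\ge0$. Then $g_a\ge-\min_{Q_a}c\cdot\xi'$, so it follows from the listed inequalities. The dimension of $Q$ is $|\mathcal A|-1$ plus the dimension spanned by the directions. The listed faces are hulls of the same form, so the same formula gives the two criteria. □

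The second lemma moves the leaves while the beam is off.

**Lemma 3.2** *Suppose a plan rests at every member of a nonempty set $T\subseteq K$. Let $A$ and $A'$ be shapes that are equal, or differ by one position in one leaf. Then the shapes outside $T$ can be chosen so that every assignment of $A$ or $A'$ to the members of $T$ gives a plan with the original weights and doses. Shapes change only at control points of weight zero.*

*Proof.* We may assume $A\le A'$. Let $B^k$ be the original shapes and $t_k=\operatorname{dist}(k,T)$. For $k\notin T$, take the componentwise median
$$C^k=\operatorname{med}\{B^k,\ A'-\delta t_k\mathbf 1,\ A+\delta t_k\mathbf 1\}.$$
The second argument is at most the third, so this clips $B^k$ to the interval between them. In particular, the entries stay in $\{0,\dots,n\}$.

All three arguments satisfy $p_i\le q_i$ and (3). Since the median is monotone, so does $C^k$. Between consecutive control points each argument changes by at most $\delta$ in every entry, and hence so does the median. If $t_k=1$, then $C^k$ is within $\delta$ of both $A$ and $A'$. As $A$ and $A'$ are also within $\delta$ of each other, (4) holds. Finally, $C^k=B^k$ when $\delta t_k\ge n$, and all other control points have weight zero. □

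Call apertures $b,b'$ *adjacent* if $b'$ arises from $b$ by retracting one leaf by one position. A *test* of $(b,b')$ in row $(h,i)$ consists of four feasible solutions. They have the same $x$, apertures and weights, except that row $(h,i)$ uses $b$ or $b'$ and, independently, $z^h$ takes one of two values.

**Lemma 3.3** *Suppose a linear equation holds on a test of every adjacent pair in row $(h,i)$. Then its coefficients of $\bar z^h_{ij}$ vanish, and its coefficients of $y^h_{ia}$ can be removed using (1). If this holds for every row of $h$, the coefficient of $z^h$ vanishes too.*

*Proof.* Let $\alpha_j$ and $g_a$ be these coefficients, and let $j$ be the extra bixel of $b'$. Then $\alpha_jz^h+g_{b'}-g_b=0$ for two values of $z^h$. Hence $\alpha_j=0$ and $g_b=g_{b'}$. Every $j$ occurs, and adjacency connects $\mathcal L$. For the last claim, compare two solutions of a test that have the same apertures. □

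Tests are obtained as follows. Take a strict plan resting at all members of a set $T\ni h$. Let $A$ and $A'$ have $b$ and $b'$ in the tested row, and in the other rows a fixed aperture containing a node of $b$. Apply Lemma 3.2, fix the shapes on $T\setminus\{h\}$, and let $z^h\in\{0,\epsilon\}$. For small $\epsilon>0$, both (5) and the dose bounds hold. We call this a *standard test*.

**Proposition 3.1** *Under (A1), the affine hull of $P$ is given by (1), and*
$$\dim P=|K|\big(m(|\mathcal L|-1)+mn+1\big)+|V_t|.$$

*Proof.* Consider an equation valid for $P$. In a plan with $d_v\ge\bar d$, the variable $x_v$ can be $0$ or $1$, so its coefficient vanishes. Standard tests with $T=\{h\}$ and Lemma 3.3 remove all other variables. □

The proof needs only a strict plan resting at each control point and, separately, a plan with $d_v\ge\bar d$ for each target. It therefore contains [2, Proposition 3.1] under the hypotheses stated there.

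**Proposition 3.2** *If (A1) holds and $V_t=\{v\}$, then $x_v\ge0$, $x_v\le1$ and $d_v\ge L_v+(\bar d-L_v)x_v$ define facets of $P$.*

The proof is in the appendix. We now give our main result for the full model.

**Theorem 3.1** *Assume (A1)–(A3), and fix a row $(k,i)$. The facets of $P$ that can be defined by an inequality in $(y^k_i,\zeta^k_i)$ alone are exactly:*

*(a) $y^k_{ia}\ge0$ for $a\in\mathcal L$; and*

*(b) the row inequalities (7) for $c\in\mathcal C$.*

*These facets are distinct. If $\delta<n$, then $u^k_{ia}=\bar M$ for all $a$.*

*Proof.* **Step 1: raising the weight when $\delta<n$.** Let $h\ne k$. Take the plan of (A3) and apply Lemma 3.2 with $T=\{h,k\}$. Choose $\Delta'\in(0,\Delta)$ so close to $\Delta$ that the inequalities in (A3) hold with $\Delta'$. Replace each $z^{k'}$ by
$$\max\{z^{k'},\ (\bar M-\Delta'|k'-k|)^+\}.$$
This preserves (5) and lowers no dose, so by (A3) the result is a strict plan. It has $z^k=\bar M$. Since the shape at $k$ was arbitrary, $u^k_{ia}=\bar M$.

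In the new plan $z^h<\bar M$, and the neighbours of $h$ have weight at least $z^h-\Delta'$. Thus $z^h$ can still be increased slightly. So for each standard test at $h$ built from this plan, there is a test with the same shapes and $z^k=\bar M$.

**Step 2: the projection.** Let $R$ be the projection of $P$ onto $(y^k_i,\zeta^k_i)$. By (A1) and Lemma 3.2, every aperture occurs in row $(k,i)$ with weight zero and with a positive weight. Hence $R$ is the polytope of Lemma 3.1 for the segments $Q_a=[0,u^k_{ia}]\chi_a$, and all $u^k_{ia}$ are positive.

The face of $Q_a$ minimizing $c$ is the whole segment if $c(a)=0$, and a point otherwise. Also, $\mathcal L\setminus\{a\}$ is connected and has a loop, as $n\ge2$. By Lemmas 2.1 and 3.1, the facets of $R$ are exactly (a) and (b). Together with (1), they imply every inequality in these variables that is valid for $P$. So no other facet of $P$ can be defined in these variables.

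**Step 3: lifting.** Let $F$ be the face of $P$ defined by $y^k_{ia^*}\ge0$, or by (7) with $c\in\mathcal C$. It projects onto a facet of $R$. It therefore suffices to show that every equation valid on $F$ reduces, using (1), to an equation in $(y^k_i,\zeta^k_i)$.

Call an aperture $a$ *free* if $a\ne a^*$ in the first case, or if $c(a)=0$ in the second. A solution with a free aperture in row $(k,i)$ lies in $F$, whatever its weights. Every node is contained in a free aperture. This is clear in the first case and follows from Lemma 2.1 in the second.

*The variables $x_v$.* Take the plan of (A1) and use Lemma 3.2 to put one free aperture in all rows of $k$. Both values of $x_v$ give points of $F$, so its coefficient vanishes.

*Rows $(h,i')$ with $i'\ne i$, including $h=k$.* Use standard tests with $T=\{h,k\}$, and choose the fixed aperture of the other rows to be free. These tests lie in $F$.

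*Rows $(h,i)$ with $h\ne k$.* Use a standard test of $(b,b')$ with $T=\{h,k\}$, and set control point $k$ as follows.

- If $F$ comes from (a), then one of $b,b'$ is free. Give $k$ the corresponding shape.
- If $F$ comes from (b) and $\delta\ge n$, then (4) is void. Put one free aperture in all rows of $k$.
- If $F$ comes from (b) and $\delta<n$, start from the plan of (A3) and give $k$ the shape with $b$. If $c(b)\ge0$, the test lies in $F$ because $z^k=0$. If $c(b)<0$, use the test of Step 1. It lies in $F$ because $z^k=\bar M=u^k_{ib}$.

By Lemma 3.3, only $(y^k_i,\zeta^k_i)$ remains in the equation, so $F$ is a facet. The facets are distinct because their projections are. □

### 3.2 A Complete Description of the Uncapacitated $P_{1\times n\times|K|\times1}$ Polytope

Throughout this subsection, $m=1$, $|V_t|=1$, $|K|\ge2$, $\delta\ge n$ and $\Delta\ge\bar M$. We omit the row index and the index of the target voxel. Other voxels may be present. In place of (A1)–(A3), we assume that each bixel alone can feasibly deliver more than $\bar d$:

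- **(B)** $\bar d<\bar MD^k_j$ and $\bar d\,D^k_{jv}<U_vD^k_j$ for all $k\in K$, $j\in J$ and $v\in V$.

Under (B), we have $u^k_a=\min\{\bar M,\min_vU_v/D^k_v(a)\}$. Every open aperture has capacity $W^k_a:=u^k_aD^k(a)>\bar d$.

Assumption (B) implies (A1), and it implies (A2) if $|K|\ge3$. Theorem 3.1 also holds for $|K|=2$. Its proof uses (A2) only for the tests at $h\ne k$, and for these we can let $k$ deliver $\bar d$ through an open free aperture. One exists because the closed apertures have rank $1<n$.

The function $\Phi$ has slopes $\sigma$, $\tau$ and $0$, with breakpoints $L$ and $\bar d$. For an open aperture, put $s=s^k_a=c^k(a)/D^k(a)$. The coefficients of (8) are then
$$H^k_a=\begin{cases}L(\sigma-s)^++(\bar d-L)(\tau-s)^++(W^k_a-\bar d)(-s)^+&\text{if $a$ is open,}\\ \bar M(-\beta^k)^+&\text{if $a$ is closed.}\end{cases} \tag{9}$$

**Definition 3.1** *In the space of tuples $(\tau,c)=(\tau,c^1,\dots,c^{|K|})$, consider the hyperplanes*
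$$c^k(a)=0,\qquad c^k(a)=\tau D^k(a),\qquad c^k(a)=D^k(a)\qquad(k\in K,\ a\in\mathcal L). \tag{10}$$
*An aperture $a$ is tight at $k$ if one of its three equations holds. A tuple with $0\le\tau\le1$ is rigid if it is the only common point of the hyperplanes (10) that contain it. A rigid inequality is (8) with $\sigma=1$ and a rigid tuple.*

The rigid tuple with $\tau=1$ and all $c^k=D^k$ gives $d\ge L+(\bar d-L)x$, the facet of [2, Proposition 3.3(a)]. For a new example, let $n=2$, change one $c^k$ to $(D^k_1,0,0)$, and take $\tau=D^k_1/(D^k_1+D^k_2)$. This tuple is rigid and gives
$$d-D^k_2\bar z^k_2+(1-\tau)L\,y^k_{(0,2)}+\big(L+\tau(\bar d-L)\big)y^k_{(1,2)}\ge L+\tau(\bar d-L)x.$$

Let $P^0$ be the convex hull of the model with $x$ and the lower dose bound deleted.

**Theorem 3.2** *Let $m=|V_t|=1$, $|K|\ge2$, $\delta\ge n$ and $\Delta\ge\bar M$, and assume (B).*

*(a) Inequality (8) with $\sigma=1$ and $0\le\tau\le1$ defines a facet of $P$ if and only if $(\tau,c)$ is rigid. Different rigid tuples give different facets.*

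*(b) $P$ is the set of points of $P^0\times[0,1]$ that satisfy all rigid inequalities.*

*(c) If also $|V|=1$ and $\bar MD^k_j\ge U$ for all $k,j$, then $P$ is described by (1) and the following inequalities, each of which defines a facet:*

- *$y^k_a\ge0$, $\ x\ge0$, $\ x\le1$ and $d\le U$;*
- *the row inequalities (7) for $k\in K$ and $c\in\mathcal C$; and*
- *the rigid inequalities.*

*If instead $V$ is arbitrary and $U_v\ge\bar M\sum_{k,j}D^k_{jv}$ for all $v$, the same holds with $d\le U$ omitted.*

*Proof.* We first note that $(\sigma,\tau,c)$ can be recovered from (8) even after multiples of (1) are added. The coefficients of $\zeta$ and $x$ give $c$ and $\tau$. The slack at a point with closed apertures, $\zeta=0$ and $x=0$ is $\sum_k\bar M(-\beta^k)^+-\sigma L$, which gives $\sigma$. By Proposition 3.1, an inequality (8) with $\sigma=1$ therefore defines a proper face, and two different tuples cannot define the same facet.

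A *setting* of a control point is an aperture together with a weight. It is *dark* if the aperture is closed or the weight is zero.

**(a), sufficiency.** Let $(\tau,c)$ be rigid. We use two kinds of settings at a control point $k$.

- An *idle* setting is a closed aperture with a weight minimizing $\beta^kz$ on $[0,\bar M]$, or an open aperture with $s\ge1$ and weight zero.
- An *active* setting is an open aperture delivering a dose $f$, together with a value of $x$. We allow $(f,x)=(L,0)$ if $\tau\le s\le1$, $(\bar d,1)$ if $0\le s\le\tau$, and $(W^k_a,1)$ if $s\le0$.

By (9), the $k$th term of (8) is zero in an idle setting. In an active setting, $f$ maximizes $\Phi(f)-sf$, so the term equals $\Phi(f)=L+\tau(\bar d-L)x$. Hence one active control point, with all others idle, gives a feasible solution on the face.

The tight apertures at each $k$ have rank $n+1$, since otherwise $c^k$ alone could be varied. One of them is thus open, and so every control point has an active setting.

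Now suppose that
$$\sum_k\Big(\hat c^k\cdot\zeta^k+\sum_a\hat g^k_ay^k_a\Big)=\hat\sigma L+\hat\tau(\bar d-L)x$$
holds on the face. Keeping another control point active shows that the $k$th term is constant on the idle settings of $k$. Using (1), we may take this constant to be zero for every $k$. With $\hat s=\hat c^k(a)/D^k(a)$, every active setting then satisfies
$$\hat g^k_a+\hat sf=\hat\sigma L+\hat\tau(\bar d-L)x. \tag{11}$$
For a tight aperture, we obtain the following.

- If $a$ is closed, then $\beta^k=0$ and every weight is idle. So $\hat c^k(a)=0$.
- If $s=0$, compare $(\bar d,1)$ and $(W^k_a,1)$ in (11). This gives $\hat s=0$.
- If $s=\tau$, compare $(L,0)$ and $(\bar d,1)$. This gives $\hat s=\hat\tau$.
- If $s=1$, the idle setting gives $\hat g^k_a=0$. Then $(L,0)$ gives $\hat s=\hat\sigma$.

Subtract $\hat\sigma$ times the equality form of (8). This preserves the normalization and makes $\hat\sigma=0$. The four cases now say that $(\tau+\hat\tau,c+\hat c)$ lies on every hyperplane (10) through $(\tau,c)$. By rigidity, $\hat\tau=0$ and $\hat c=0$. Every aperture occurs in an idle or an active setting, so $\hat g=0$ as well. The face is a facet.

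**(a), necessity.** Let $(\tau,c)$ not be rigid. Then some direction $(\hat\tau,\hat c)\ne0$ is parallel to all hyperplanes (10) through it.

Suppose first that $0<\tau<1$, or that such a direction has $\hat\tau=0$. For small $\epsilon>0$, both tuples $(\tau,c)\pm\epsilon(\hat\tau,\hat c)$ give valid inequalities. Along the segment between them, each argument of $(\cdot)^+$ in (9) either stays zero or keeps its sign. So (8) is the average of these two inequalities. If it defined a facet, both would define that facet, which is impossible.

Otherwise $\tau\in\{0,1\}$, and every such direction has $\hat\tau\ne0$. The tight apertures at each $k$ then have rank $n+1$. No open aperture has $s=\tau$, because it would give two hyperplanes that together force $\hat\tau=0$.

- If $\tau=0$, then $c^k(a)=D^k(a)$ on all tight apertures, so $c^k=D^k$ for all $k$. The inequality is $d\ge L$. Its face lies in the two distinct facets $x=0$ and $d=L+(\bar d-L)x$.
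- If $\tau=1$, then likewise $c^k=0$ for all $k$. The inequality is $\bar d\,Y\ge L+(\bar d-L)x$, where $Y$ is the sum of all $y^k_a$ with $a$ open. As $Y\ge1$ is valid, its face satisfies both $Y=1$ and $x=1$.

Neither face is a facet.

**(b).** Let a facet of $P$ be defined by
$$\sum_k\Big(c^k\cdot\zeta^k+\sum_ag^k_ay^k_a\Big)\ge\theta+\gamma x. \tag{12}$$
Using (1), normalize the $k$th term so that its minimum over dark settings is zero. We show that the facet is defined by a rigid inequality or by an inequality valid for $P^0\times[0,1]$.

If $\gamma<0$, no solution with $x=1$ satisfies (12) with equality, because $x$ could be lowered to $0$. The facet is then $x\ge0$. So assume $\gamma\ge0$.

*Case 1: $\theta+\gamma\le0$.* Fix all apertures, and consider a vertex of the polytope of weights given by $0\le z^k\le\bar M$ and $d_v\le U_v$, $v\in V$. If some $d_v=U_v$, then (B) gives $U_vd>\bar d\,d_v$, so $d>\bar d$. Otherwise all weights are $0$ or $\bar M$, and by (B) either $d>\bar d$ or all settings are dark.

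If $d>\bar d$, the vertex is feasible with $x=1$, so the left-hand side of (12) is at least $\theta+\gamma$. If all settings are dark, it is at least $0\ge\theta+\gamma$. Hence (12) is valid for $P^0\times[0,1]$.

*Case 2: $\theta+\gamma>0$.* Put
$$\sigma=\max\Big\{\frac\theta L,\ \frac{\theta+\gamma}{\bar d}\Big\}>0,\qquad\tau=\frac{\theta+\gamma-\sigma L}{\bar d-L}.$$
Then $0\le\tau\le\sigma$, $\Phi(L)=\sigma L$ and $\Phi(\bar d)=\theta+\gamma$. We claim that $g^k_a\ge H^k_a$. For closed $a$, this follows from the normalization.

For open $a$, let $\psi(f)=g^k_a+s^k_af$. The normalization gives $\psi(0)\ge0$. Now let aperture $a$ at $k$ deliver the whole dose, with the other control points in dark settings whose terms are zero. Then (12) gives
$$\psi(L)\ge\theta,\qquad\psi(\bar d)\ge\theta+\gamma,\qquad\psi(W^k_a)\ge\theta+\gamma.$$
Since $\psi$ is affine, also $\psi(L)\ge(L/\bar d)(\theta+\gamma)$, and so $\psi(L)\ge\sigma L$. Thus $\psi\ge\Phi$ at $0$, $L$, $\bar d$ and $W^k_a$, and hence on all of $[0,W^k_a]$. This proves the claim.

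The slack of (12) equals the slack of (8) plus
$$\sum_{k,a}(g^k_a-H^k_a)y^k_a+(\sigma L-\theta)(1-x),$$
which is nonnegative on $P$. So (8) holds with equality on the facet, and therefore defines it. After scaling to $\sigma=1$, it is rigid by (a).

**(c).** Let $R^k$ be the projection from the proof of Theorem 3.1. It is described by (1), $y^k\ge0$ and the row inequalities with $c\in\mathcal C$. If the upper bounds are redundant, then $P^0=\prod_kR^k$.

In the uncapacitated case, we claim that $P^0=\prod_kR^k\cap\{d\le U\}$. The inclusion "$\subseteq$" follows from the formula for $u^k_a$. For the converse, take a point of the right-hand side and write $\zeta^k=\sum_aw^k_a\chi_a$ with $0\le w^k_a\le u^k_ay^k_a$. Put $\lambda^k_a=D^k(a)w^k_a/U$. Then $\lambda^k_a\le y^k_a$ and $\sum_{k,a}\lambda^k_a=d/U\le1$.

Build a random solution as follows. Select at most one pair $(k,a)$, each with probability $\lambda^k_a$, and give it the weight $U/D^k(a)\le\bar M$. Every unselected control point $k$ draws an aperture $a$ with probability proportional to $y^k_a-\lambda^k_a$. It uses weight $0$ if $a$ is open, and weight $w^k_a/y^k_a$ if $a$ is closed. Each outcome has dose $0$ or $U$, and the expected outcome is the given point. This proves the claim.

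The descriptions now follow from (b). By Proposition 3.2, Theorem 3.1 and (a), all listed inequalities other than $d\le U$ define facets.

For $d\le U$, let one control point deliver $U$ through any open aperture, with arbitrary dark settings elsewhere and $x\in\{0,1\}$. In an equation satisfied by these solutions, $x$ has coefficient zero and each control point's term is constant on dark settings. Using (1), the equation thus becomes $\sum_{k,j}\alpha^k_j\bar z^k_j=\theta$. Apertures with one open bixel give $\alpha^k_j=\theta D^k_j/U$. So the equation is a multiple of $d=U$. □

**Proposition 3.3** *As $n\to\infty$, we have $|\mathcal C|=n^{(1+o(1))n}$. In the setting of Theorem 3.2, the number of rigid tuples is $n^{(1+o(1))n|K|}$, uniformly in $K$ and the data. In the cases of Theorem 3.2(c), so is the total number of facets.*

The proof is in the appendix.

### 3.3 The Special Case of $P_{1\times n\times1\times1}$

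For a single control point, the hypotheses of [2, Section 3.2] suffice for a complete description. They are $\bar MD_j>L$ for all $j$, and the standing assumption $\bar M\sum_jD_j\ge U$. Closed apertures are infeasible here and are deleted. Put $W_a=\min\{\bar MD(a),U\}>L$ and
$$Q_a=\operatorname{conv}\big\{(f\chi_a/D(a),\,x):\ x\in\{0,1\},\ L+(\bar d-L)x\le f\le W_a\big\}.$$

**Proposition 3.4** *Under these hypotheses, the facets of $P_{1\times n\times1\times1}$ are given by $x\ge0$, the bounds $y_a\ge0$ that meet the criterion of Lemma 3.1, and the inequalities*
$$c\cdot\zeta-\tau(\bar d-L)x\ge\sum_ay_a\min_{(\zeta',x')\in Q_a}\{c\cdot\zeta'-\tau(\bar d-L)x'\}$$
*for which either:*

*(a) $\tau=0$, the apertures with $c(a)=0$ have rank $n$, and some $a$ has $c(a)\le0$ and $W_a\ge\bar d$; or*

*(b) $\tau=1$, and $\{a:c(a)=0,\ W_a\ne\bar d\}\cup\{a:c(a)=D(a),\ W_a\ge\bar d\}$ has rank $n+1$.*

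*Proof.* The single-bixel apertures and $(0,2)$ have rank $n+1$, and $W_{(0,n)}=U>\bar d$. So Lemma 3.1 applies with $N=n+2$, and we may scale $\tau$ to $-1$, $0$ or $1$.

If $\tau=-1$, the minimizing faces lie in $x=0$. Their directions span dimension $n+1$ exactly when $c=0$, which gives $x\ge0$.

If $\tau=0$, the minimizing face of $Q_a$ contributes the direction $(\chi_a,0)$ when $c(a)=0$. It contributes $(0,1)$ when $c(a)\le0$ and $W_a\ge\bar d$, and nothing else. This gives (a).

If $\tau=1$, the face is an edge with direction $(\chi_a,0)$ when $c(a)=0$ and $W_a\ne\bar d$. It is an edge with direction $((\bar d-L)\chi_a/D(a),1)$ when $c(a)=D(a)$ and $W_a\ge\bar d$. Otherwise it is a point. These directions lie in the hyperplane $c\cdot\zeta=(\bar d-L)x$, which projects bijectively onto the $\zeta$-space. This gives (b). □

The facets of [2, Propositions 3.4 and 3.5] are the cases $c=-(e_j,-1)$ and $c=\pm(e_j+e_{j'},-1)$ of (a).

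## 4. Separation and Complexity

In this section, we show that the description in Theorem 3.2(c) is tractable despite its size, and that two natural generalizations are not.

**Proposition 4.1** *In either case of Theorem 3.2(c), $P$ is the projection of the set given by (1) and*
$$\zeta^k=\sum_aw^k_a\chi_a,\qquad0\le w^k_a\le u^k_ay^k_a,\qquad0\le x\le1,\qquad d\le U,$$
$$\sum_{k,a}\min\{D^k(a)w^k_a,\,Ly^k_a\}\ge L,\qquad\sum_{k,a}\min\{D^k(a)w^k_a,\,\bar d\,y^k_a\}\ge L+(\bar d-L)x.$$
*Hence $P$ has a linear extended formulation with $O(n^2|K|)$ variables and constraints. For rational data, optimization and separation over $P$ take polynomial time.*

*Proof.* The set is convex, and every feasible solution lifts to it with $w^k_a=z^ky^k_a$. Conversely, a point of the set satisfies $y\ge0$ and (7). By the definition of $H^k_a$,
$$c^k(a)w^k_a+H^k_ay^k_a\ge(\sigma-\tau)\min\{D^k(a)w^k_a,Ly^k_a\}+\tau\min\{D^k(a)w^k_a,\bar d\,y^k_a\}.$$
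Summing over $k$ and $a$ gives (8), so the point projects into $P$ by Theorem 3.2(c). Each minimum is modelled by one variable and two inequalities. The algorithmic claims follow by linear programming. □

**Proposition 4.2** *Let $n=2$, $|V|=1$, $\delta\ge n$ and $\Delta\ge\bar M$. Linear optimization over $P$ is NP-hard in each of the following classes:*

*(a) $m=1$ and (B) holds;*

*(b) $m$ is arbitrary, $|K|=2$, and $\bar MD^k_{ij}\ge U$ for all $k,i,j$.*

*Proof.* Vertices of $P$ have polynomial encoding length. So optimization over a face defined by constraints of the model reduces to optimization over $P$, by a penalty term. Let the positive integers $\omega_1,\dots,\omega_N$ and $\Omega\le\sum_i\omega_i$ be a subset sum instance. Take $\bar M=1$, $L=1/4$ and $\bar d=1/2$.

(a) Use $N+1$ control points, with $D^k_j=\omega_k$ for $k\le N$, $D^{N+1}_j=1$ and $U=\Omega+1$. Consider the face on which $x=0$, all weights are $1$, the last control point uses $(0,1)$, and the others use $(0,0)$ or $(0,1)$. It is affinely isomorphic to the 0–1 knapsack polytope of $\sum_k\omega_ky_k\le\Omega$.

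(b) Use $N$ rows, with $D^k_{ij}=\omega_i$ and $U=1$. Consider the face on which $d=1$, all rows of the second control point use $(0,0)$, and those of the first use $(0,0)$ or $(0,1)$. Put $S=\sum_i\omega_iy^1_{i,(0,1)}$. Every nonempty set of open rows is feasible, with $z^1=1/S$. The linear function $\Omega^2z^1+S$ is then at least $2\Omega$, with equality exactly when $S=\Omega$. □

## 5. Conclusions

In this paper, we extended the dimension and facet results of [2] to any number of rows and voxels and to all machinery constraints, and found every single-row facet, under slack assumptions on the prescription. For one row and one target voxel without limits between control points, we classified the facets created by the target's dose requirements under (B). This gave the whole convex hull in the uncapacitated single-voxel case.

We do not give a complete description of the full model, and Proposition 4.2 rules out an efficiently separable one unless P = NP. Like the single-bixel condition in [2], assumption (B) is a mathematical condition and is not meant to describe clinical data. When $\delta\ge n$ and several voxels or a weight change limit are present, we do not claim that the coefficients $u^k_{ia}$ are easy to compute in general. Any upper bounds on them keep (7) and (8) valid. Testing these inequalities as cutting planes, and classifying the facets that involve two adjacent rows, are natural next steps.

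## References

[1] R. K. Ahuja and H. W. Hamacher. A network flow algorithm to minimize beam-on time for unconstrained multileaf collimator problems in cancer radiation therapy. *Networks*, 45:36–41, 2005.

[2] K. Akartunalı, V. Mak-Hau, and T. Tran. A unified mixed-integer programming model for simultaneous fluence weight and aperture optimization in VMAT, Tomotherapy, and Cyberknife. *Comput. Oper. Res.*, 56:134–150, 2015.

[3] E. Balas. Disjunctive programming. *Ann. Discrete Math.*, 5:3–51, 1979.

[4] M. Conforti, M. Di Summa, and Y. Faenza. Balas formulation for the union of polytopes is optimal. arXiv:1711.00891, 2017.

[5] D. Davarnia, J.-P. P. Richard, and M. Tawarmalani. Simultaneous convexification of bilinear functions over polytopes with application to network interdiction. *SIAM J. Optim.*, 27:1801–1833, 2017.

[6] P. Dursun, Z. C. Taşkın, and İ. K. Altınel. The determination of optimal treatment plans for volumetric modulated arc therapy (VMAT). *European J. Oper. Res.*, 272:372–388, 2019.

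[7] D. Forge. Linial arrangements and local binary search trees. arXiv:1411.7834, 2014.

[8] B. Huber, J. Rambau, and F. Santos. The Cayley trick, lifting subdivisions and the Bohne–Dress theorem on zonotopal tilings. *J. Eur. Math. Soc.*, 2:179–198, 2000.

[9] M. Mahnam, M. Gendreau, N. Lahrichi, and L.-M. Rousseau. Simultaneous delivery time and aperture shape optimization for the volumetric-modulated arc therapy (VMAT) treatment planning problem. *Phys. Med. Biol.*, 62(14):5589, 2017.

[10] G. L. Nemhauser and L. A. Wolsey. *Integer and Combinatorial Optimization*. Wiley, 1988.

[11] M. W. Padberg, T. J. Van Roy, and L. A. Wolsey. Valid linear inequalities for fixed charge problems. *Oper. Res.*, 33:842–861, 1985.

[12] A. Postnikov and R. P. Stanley. Deformations of Coxeter hyperplane arrangements. *J. Combin. Theory Ser. A*, 91:544–597, 2000.

[13] D. A. Ripsman, T. G. Purdie, T. C. Y. Chan, and H. Mahmoudzadeh. Robust direct aperture optimization for radiation therapy treatment planning. *INFORMS J. Comput.*, 2022. doi:10.1287/ijoc.2022.1167.

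[14] J. P. Vielma. Embedding formulations and complexity for unions of polyhedra. arXiv:1506.01417, 2015.

[15] L. A. Wolsey and H. Yaman. Convex hull results for generalizations of the constant capacity single node flow set. *Math. Program.*, 187:351–382, 2021.

## APPENDIX

### Detailed Technical Results

**Proof of Proposition 3.2.** We omit the index of the target voxel. Standard tests built from the plans of (A1) have $d\ge\bar d$, so they are feasible with $x=0$ and with $x=1$. By Lemma 3.3, an equation valid on either face reduces, using (1), to an equation in $x$. So both bounds define facets.

Now let $G(y)+C(z,\bar z)+\gamma x=\theta$ hold on the face $d=L+(\bar d-L)x$, where $G$ and $C$ are linear forms. Multiplying all weights of a plan by $L/d\le1$ preserves (5) and the upper bounds. With $x=0$, it gives a point of the face. Hence every plan satisfies
$$G(y)+(L/d)\,C(z,\bar z)=\theta.$$
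The two plans of a standard test with $z^h=0$ have the same $(z,\bar z)$. So $G$ has equal coefficients on adjacent apertures, and using (1) we may assume $G=0$.

The form $C-(\theta/L)d$ now vanishes on all plans, so it is zero by Lemma 3.3. Finally, scale a plan of (A1) to $d=\bar d$ and set $x=1$. This gives $\gamma=-\theta(\bar d-L)/L$. The equation is therefore a multiple of the defining one. The face is proper by Proposition 3.1, so it is a facet. □

**Proof of Proposition 3.3.** Let $n$ be large and $r=\lceil n/\ln n\rceil$, so that $r^{\,n+1-r}=n^{(1-o(1))n}$.

A height vector is determined up to sign by a spanning tree of its graph. By Cayley's formula, $|\mathcal C|\le2^{n+1}+2(n+1)^{n-1}$. For the lower bound, set $\pi_p=p$ for $p<r$, and choose $\pi_p\in\{1,\dots,r\}$ freely for $p\ge r$. The first $r$ nodes form a path, and every later node $p$ is joined to node $\pi_p-1$. This gives $r^{\,n+1-r}$ height vectors.

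For a rigid tuple, choose at each $k$ a basis of $n+1$ tight apertures, and for each of them one hyperplane (10) through the tuple. These hyperplanes meet in a line, so one further hyperplane determines the tuple. By Lemma 2.1(a), each basis is a spanning tree plus one aperture. The number of rigid tuples is therefore at most
$$3|K||\mathcal L|\,\big(3^{n+1}(n+1)^{n-1}|\mathcal L|\big)^{|K|}=n^{(1+o(1))n|K|}.$$

For the lower bound, take $\tau=1$ and all $\beta^k=0$. Set $\pi^k_p=D^k_1+\dots+D^k_p$ for $p<r$. These $r$ values are distinct by (B). For $p\ge r$, choose $\pi^k_p$ freely among them. At each $k$, the apertures with $c^k(a)\in\{0,D^k(a)\}$ form a connected graph with loops, so their hyperplanes determine $c^k$. The hyperplane $c^k(a)=\tau D^k(a)$ for $a=(0,1)$ then determines $\tau$. This gives $r^{(n+1-r)|K|}$ rigid tuples.

The other facets in Theorem 3.2(c) number at most $|K|(|\mathcal L|+|\mathcal C|)+3$, which does not change the estimate. □
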